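# Statistical and Computational Limits of Efficiency in Conformalized Median Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, He and Gastpar (2026) bound the deviation of a conformalized median regression interval from the oracle length by $O(n^{-1/2}+(\alpha^2n)^{-1}+m^{-1/2}+e^{-\alpha^2m})$, for $n$ training points, $m$ calibration points and miscoverage level $\alpha$. We show that how far this bound can be improved depends on computation. Take their model in dimension $d$, together with their condition for the oracle interval to be optimal. For $N=n+m\ge 2d/\alpha$, the minimax length deviation of valid procedures is
$$\Theta\big(\sqrt{\alpha/N}+\alpha^{1/4}(d/N)^{3/4}\big).$$
A split conformal interval attains this rate with no smoothness assumption on the conditional density. One pass of stochastic gradient descent attains the slower rate $\sqrt{\alpha d/N}$. If learning sparse parities with noise is hard and $d$ is polynomially related to $N$, no valid polynomial-time procedure improves the slower rate by any power of $d$, even with prediction sets of arbitrary shape.

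## 1 Introduction

A prediction interval is useful when it is both reliable and short. *Conformal prediction* (Vovk et al., 2005) guarantees reliability. For a miscoverage level $\alpha$ and a test pair $(X,Y)$, it returns a set satisfying
$$\mathbb P[Y\in\mathcal C(X)]\ge 1-\alpha. \tag{1}$$
The size of the set, or its *efficiency*, depends on how the underlying model is trained.

In *conformalized median regression* (CMR), a center is fitted on $n$ points and a constant half-width is calibrated on $m$ others. Yao et al. (2026) analyze CMR for a homoscedastic linear model trained by stochastic gradient descent (SGD). Their conditional density is continuous and bounded above and below, with no control on its modulus of continuity. In their bound, the estimation error of the center enters the length at first order.

In dimension $d$, a first-order contribution has size $\sqrt{d/n}$. The guarantee for direct minimization of the empirical length has the same order (Le Bars and Humbert, 2025). Faster rates are known for smooth symmetric noise, where the center enters at second order (Lei et al., 2018; Zhai et al., 2026). We ask whether the square root is necessary without smoothness. It turns out to be a computational barrier and not a statistical one.

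**Contributions.** Write $\rho_n=\min\{1,d/(\alpha n)\}$.

- **The minimax rate.** A split conformal interval exceeds the oracle length by $O(\alpha\rho_n^{3/4}+\sqrt{\alpha/n}+\sqrt{\alpha/m})$ (Theorem 3.2). When the oracle interval is optimal, the bound is two-sided. It matches a lower bound for all valid procedures, with no logarithmic gap in $N$, $d$ or $\alpha$ (Theorem 3.3).
- **The polynomial-time rate.** A variant of SGD attains $O(\alpha\rho_n^{1/2}+\sqrt{\alpha/m})$ (Theorem 3.1). Under the sparse learning-parity-with-noise (LPN) assumption, every valid polynomial-time procedure has worst-case excess length at least $d^{-o(1)}\alpha\rho_N^{1/2}$ (Theorem 4.1).
- **Phase transitions.** The minimax rate changes form at $\alpha\asymp d^3/N$ and at $\alpha\asymp d/N$ (Section 3.2.1).

Only Theorem 4.1 uses a complexity assumption.

## 2 Preliminaries

**Procedures and validity.** A *procedure* maps $N$ i.i.d. observations from $P$, independent random bits and a covariate $x$ to a Borel set $\mathcal C(x)\subseteq\mathbb R$. It is *valid on* a class of distributions if (1) holds for every $P$ in the class. Our lower bounds require only this, which is weaker than distribution-free validity.

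**Split conformal prediction.** Let $\mu$ be a center fitted on the training set, and let $m\ge1/\alpha$. Let $\hat q$ be the $\lceil(1-\alpha)(m+1)\rceil$-th smallest calibration score $|Y_j-\mu(X_j)|$. The interval $[\mu(x)-\hat q,\mu(x)+\hat q]$ satisfies (1) for every distribution.

**Measures of efficiency.** The oracle interval is $\mathcal C^*(x)=[q_{\alpha/2}(x),q_{1-\alpha/2}(x)]$, where $q_\gamma(x)$ is the conditional $\gamma$-quantile. With $|\cdot|$ denoting Lebesgue measure, define
$$\Delta=\mathbb E\big||\mathcal C(X)|-|\mathcal C^*(X)|\big|,\qquad \Delta^+=\mathbb E\big(|\mathcal C(X)|-|\mathcal C^*(X)|\big)_+,\qquad \mathrm{Exc}=\mathbb E\big[|\mathcal C(X)|-|\mathcal C^*(X)|\big].$$
The first is the expected length deviation of Yao et al. (2026). Clearly $\mathrm{Exc}\le\Delta^+\le\Delta$.

**Notation.** Norms of vectors are Euclidean. The constant $C$, and the constants hidden in $\asymp$, depend only on the five constants in Assumptions 3.1 and 3.2. They never depend on $n,m,d$ or $\alpha$. A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$. We use the standard inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

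## 3 Analysis of the Minimax Rate

### 3.1 Problem Setup

**Data model.** Let $0<\alpha\le1/2$. Covariates lie in a set $\mathcal X\subset\mathbb R^d$, which need not be known. Responses lie in a known interval $\mathcal Y\subseteq[-1,1]$.

**Assumption 3.1 (Design).** For all $x\in\mathcal X$, $\|x\|^2\le B_0d$. Moreover, $\lambda_{\min}I\preceq\mathbb E[XX^\top]\preceq\lambda_{\max}I$.

**Assumption 3.2 (Conditional density).** For all $x\in\mathcal X$, the conditional density $f(\cdot\mid x)$ is continuous on $\mathcal Y$ and takes values in $[f_{\min},f_{\max}]$ there.

**Assumption 3.3 (Linear median and symmetric quantiles).** There are $\theta^*$ and $\zeta>0$ such that, for all $x\in\mathcal X$,
$$q_{1/2}(x)=\theta^{*\top}x,\qquad \mathcal C^*(x)=[\theta^{*\top}x-\zeta,\ \theta^{*\top}x+\zeta].$$

**Assumption 3.4 (Optimal oracle).** For all $x\in\mathcal X$, $y\in\mathcal C^*(x)$ and $y'\notin\mathcal C^*(x)$, we have $f(y\mid x)\ge f(y'\mid x)$.

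Let $\mathcal P$ be the class defined by Assumptions 3.1–3.3. These are the assumptions of Theorem 4.1 of Yao et al. (2026), with the dimension made explicit. Let $\mathcal P^\circ\subset\mathcal P$ also require Assumption 3.4. This is the condition in their Remark 3.4, under which $\mathcal C^*(x)$ is a smallest set of conditional probability $1-\alpha$.

We take $0<f_{\min}\le1/4$, $f_{\max}\ge3/2$, $0<\lambda_{\min}\le1\le\lambda_{\max}$ and $B_0\ge1$, which can be arranged by relaxing the constants. The upper bounds hold for every $\mathcal Y$. The lower bounds and Corollary 3.1 use $\mathcal Y=[-\frac12-\frac\alpha{12},\frac12+\frac\alpha{12}]$.

**Clipped centers.** Let $\mathcal Y$ have midpoint $y_0$ and half-length $y_*$. Put
$$H=f_{\max}/f_{\min},\qquad \omega=\alpha/(2f_{\min}),\qquad L=3H/f_{\min}.$$
Each endpoint of $\mathcal C^*(x)$ is within $\omega$ of the corresponding endpoint of $\mathcal Y$. Hence
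$$\theta^{*\top}x\in\mathcal I:=\mathcal Y\cap[y_0-\omega,y_0+\omega].$$
Let $\mu_\theta(x)$ be the point of $\mathcal I$ nearest to $\theta^\top x$. For $w=(\theta,s)\in\mathbb R^{d+1}$, define the miscoverage
$$G(w)=\mathbb P[|Y-\mu_\theta(X)|>s].$$
The true parameter $w^*=(\theta^*,\zeta)$ satisfies $G(w^*)=\alpha$ and belongs to $\mathcal W=\{\theta:\|\theta\|^2\le1/\lambda_{\min}\}\times[0,y_*]$.

**Learning algorithm.** The first stage fits both endpoints by SGD on the pinball loss. For observation $i$, draw a uniform sign $\xi_i$ and set
$$U_i=\xi_iY_i,\qquad V_i=(\xi_iX_i,1),\qquad \mathcal J_i=\{u\in\xi_i\mathcal Y:\ u\ge\max(\xi_i\mathcal Y)-\omega\}.$$
Given $(X_i,\xi_i)$, the $(1-\alpha/2)$-quantile of $U_i$ is $V_i^\top w^*$, and it lies in $\mathcal J_i$.

Start at $w_1=0$. Let $w_i'$ be the projection of $w_i$ onto the slab $\{w:V_i^\top w\in\mathcal J_i\}$, and update
$$w_{i+1}=w_i'-\eta_i\big(\alpha/2-\mathbf 1\{U_i>V_i^\top w_i'\}\big)V_i,\qquad \eta_i=\frac{2}{f_{\min}\lambda_{\min}(i+i_0)}, \tag{2}$$
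where $i_0=\lceil4(B_0d+1)/\lambda_{\min}\rceil$. Each step takes $O(d)$ arithmetic operations. The optional second stage searches near the SGD output for a shorter band.

> **Algorithm 1 (SGD with optional refinement).**
> 1. Split the $n\ge2$ training points into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$.
> 2. Run (2) on the first part, and call the result $\tilde w=(\tilde\theta,\tilde s)$.
> 3. *(Refinement.)* Let $\hat G$ be the empirical version of $G$ on the second part. Let $\Lambda$ be a fixed maximal $(d/n)$-separated subset of $\mathcal W$. Choose $\hat w=(\hat\theta,\hat s)\in\Lambda$ minimizing
> $$\Phi(w)=s+L(\hat G(w)-\alpha)_++L\rho_n^{1/4}\|w-\tilde w\|.$$
> 4. Calibrate on the remaining $m$ points. The *SGD interval* uses the center $\mu_{\tilde\theta}$. The *refined interval* uses $\mu_{\hat\theta}$.

Both intervals satisfy (1) for every distribution. Step 3 is an exhaustive search and takes time exponential in $d$.

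### 3.2 Theoretical Results for the Minimax Rate

**Theorem 3.1 (Efficiency of the SGD interval).** If $P\in\mathcal P$ and $m\ge1/\alpha$, the SGD interval satisfies
$$\Delta\le C\big(\alpha\rho_n^{1/2}+\sqrt{\alpha/m}\big).$$

**Theorem 3.2 (Efficiency of the refined interval).** If $P\in\mathcal P$ and $m\ge1/\alpha$, the refined interval satisfies
$$\Delta^+\le C\big(\alpha\rho_n^{3/4}+\sqrt{\alpha/n}+\sqrt{\alpha/m}\big).$$
If $P\in\mathcal P^\circ$, the same bound holds for $\Delta$.

**Theorem 3.3 (Lower bound).** Every procedure valid on $\mathcal P^\circ$ satisfies
$$\sup_{P\in\mathcal P^\circ}\mathrm{Exc}\ge\alpha\rho_N^{3/4}/250.$$
If $N\ge1/\alpha$, it also satisfies $\sup_{P\in\mathcal P^\circ}\Delta\ge\sqrt{\alpha/N}/55$.

Taking $m=\lceil N/2\rceil$ gives the minimax rate.

> **Corollary 3.1.** For all $d\ge1$, $0<\alpha\le1/2$ and $N\ge2/\alpha$,
> $$\inf_{\mathcal C\text{ valid}}\ \sup_{P\in\mathcal P^\circ}\Delta\ \asymp\ \sqrt{\alpha/N}+\min\big\{\alpha,\ \alpha^{1/4}(d/N)^{3/4}\big\}.$$
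> This holds whether validity is required on $\mathcal P^\circ$ or on all distributions.

The proofs are in Appendices A and B.

**Proof outline.** SGD locates $w^*$ to within $R_0=\sqrt{\alpha d/n}$. Two bands at this distance disagree with probability $O(R_0)$. Their coverages can therefore be compared uniformly to accuracy $\sqrt{R_0d/n}=\alpha\rho_n^{3/4}$. The refinement need not find a better estimate of $\theta^*$, only a center whose band is almost as short.

For the lower bound, we alter the density by $\pm a$ on a window of width about $R_0$ next to each oracle endpoint. The sign is undetectable when $a^2R_0\lesssim d/N$, and a wrong guess costs length of order $aR_0$.

#### 3.2.1 Phase Transitions of the Minimax Rate

**Regimes of $\alpha$.** For $n\asymp m\asymp N$, the rates on $\mathcal P^\circ$ are as follows.

| Regime | Minimax rate | Bound for the SGD interval |
|---|---|---|
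| $\alpha\ge d^3/N$ | $\sqrt{\alpha/N}$ | $\sqrt{\alpha d/N}$ |
| $d/N\le\alpha\le d^3/N$ | $\alpha^{1/4}(d/N)^{3/4}$ | $\sqrt{\alpha d/N}$ |
| $2/N\le\alpha\le d/N$ | $\alpha$ | $\alpha$ |

Dimension does not affect the minimax rate until $d\asymp(\alpha N)^{1/3}$. For fixed $d$, the transitions at $\alpha\asymp n^{-1/4}$ and $\alpha\asymp n^{-1/2}$ in the bound of Yao et al. (2026) are absent from the minimax rate.

**Data allocation.** In the middle regime, $m\asymp\sqrt\alpha\,(N/d)^{3/2}$ calibration points suffice for the minimax rate. In the first two regimes, $m\asymp N/d$ suffices for the SGD bound.

## 4 Analysis of Polynomial-Time Procedures

### 4.1 Problem Setup

**Computational model.** Let $d$ and $\alpha$ depend on $N$. A procedure is *polynomial-time* if circuits of size $N^{O(1)}$ decide whether $y\in\mathcal C(x)$. The circuits receive the random bits and $N^{O(1)}$ binary digits of each number in the data and in $(x,y)$.

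The procedure may know the covariate distribution. It need not split the data, use a linear model or output intervals.

**Hardness assumption.** For $z\in\{\pm1\}^k$ and $A\subseteq[k]$, write $z_A=\prod_{i\in A}z_i$. A *noisy $r$-parity* of $z$ is a pair $(A,\sigma)$. Here $A$ is a uniform $r$-subset of $[k]$, and $\sigma$ equals $z_A$ with probability $3/4$ and $-z_A$ otherwise.

**Assumption 4.1 (Sparse LPN).** For every $c>0$ there is an odd $r\ge3$ with the following property. Let $z$ be uniform. Suppose randomized circuits of size $k^{O(1)}$ receive at most $k^c$ independent noisy $r$-parities of $z$ and a fresh uniform $r$-subset $A$, and output $\hat\sigma\in\{\pm1\}$. Then $\mathbb E[\hat\sigma z_A]\to0$ as $k\to\infty$.

This follows from the usual conjecture that noisy sparse parities are pseudorandom, because a predictor gives a distinguisher. Assumptions of this type appear in Alekhnovich (2003), Applebaum et al. (2010) and Daniely (2016). Known polynomial-time algorithms need about $k^{r/2}$ samples (Allen et al., 2015).

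### 4.2 Theoretical Results for Polynomial-Time Procedures

> **Theorem 4.1 (Computational lower bound).** Suppose Assumption 4.1 holds. Fix $\gamma,\delta\in(0,1)$, and let $N^\gamma\le d\le\alpha N$. Every polynomial-time procedure valid on $\mathcal P^\circ$ satisfies, for all large $N$,
> $$\sup_{P\in\mathcal P^\circ}\mathrm{Exc}\ \ge\ d^{-\delta}\sqrt{\alpha d/N}.$$

Thus the rate in Theorem 3.1 is the best polynomial-time rate up to a factor $d^{o(1)}$, on both $\mathcal P$ and $\mathcal P^\circ$. For example, take $\alpha$ fixed and $d=N^{1/3}$. The minimax deviation on $\mathcal P^\circ$ is of order $N^{-1/2}$, while the best polynomial-time deviation is $N^{-1/3+o(1)}$.

**Proof outline.** Lemma B.1 embeds a noisy classification problem into $\mathcal P^\circ$, provided its Bayes rule is a halfspace with a margin. Validity forces the excess length to be at least a multiple of the excess classification risk. We then choose a halfspace whose noisy labels can be simulated from sparse parities.

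The difficulty is that the conditional quantiles must be exactly linear, so quantile regression leaks information about the secret. We divide the coordinates into blocks of size about $d^\delta$ and make the leak within any one block statistically small. The full proof is in Appendix B.3.

**Remark 4.1.** In all our hard instances, the constant function is linear in $x$. Both oracle endpoints are therefore linear, so the lower bounds also apply to the well-specified model for conformalized quantile regression.

**Remark 4.2.** We do not impose the normalization $\|\theta^*\|\sup_x\|x\|\le\max_{y\in\mathcal Y}|y|$ of Yao et al. (2026). The hard instances have $\|x\|=\sqrt d$ and $\|\theta^*\|\le\frac12\sqrt{\alpha d/N}$, so they satisfy it whenever $N\ge\alpha d^2$.

## 5 Related Works

**Efficiency of conformal prediction.** The model and the loss come from Yao et al. (2026), whose explicit CMR bound has leading training term $d/\sqrt n$ under Assumption 3.1. The closest algorithm is that of Le Bars and Humbert (2025), who minimize an empirical residual quantile following Scott and Nowak (2006). Their guarantee uses a global uniform deviation, of order $\sqrt{d/n}$ for linear centers. Our refinement localizes their idea. The exponent $3/4$ arises from the same local fluctuation as in the remainder of Bahadur (1966).

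Lei et al. (2018) and Zhai et al. (2026) obtain second-order bounds under smooth symmetric noise. Das et al. (2026) study the split ratio. Projecting onto a constraint given by the current sample, as in (2), is a known device (Nedić, 2011; Luo et al., 2016).

**Statistical lower bounds.** Zhang et al. (2026) prove a root-sample-size lower bound for split conformal intervals in a one-dimensional location model, allowing contamination. Isaev et al. (2026) study minimax limits of calibrating a fixed score. Ohn (2026) gives nonparametric minimax rates for highest-density sets. Theorem 3.3 concerns the dependence on $d$ and $\alpha$ for arbitrary valid sets without smoothness. Its testing steps are the methods of Assouad and Le Cam (see Tsybakov, 2009).

**Computational lower bounds.** Gao et al. (2025) prove hardness of properly learning small confidence balls for arbitrary high-dimensional distributions. Theorem 4.1 has a scalar response, a well-specified model and unrestricted outputs. We know of no earlier statistical–computational gap for prediction length in such a model.

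The link between density level sets and classification is classical (Steinwart et al., 2005). Reductions from random constraint satisfaction to learning halfspaces are due to Daniely et al. (2013) and Daniely (2016). Hiding a conjunction behind high-degree parities follows Feldman (2011), whose construction Chen et al. (2020) used for statistical-query hardness under Massart noise. Diakonikolas et al. (2022) give cryptographic hardness for that noise model. Our contribution is the embedding into regression with exactly linear quantiles, at a scale that matches the SGD rate.

## 6 Limitations, Discussion, and Future Work

**Role of the assumptions.** Algorithm 1 uses $\mathcal Y$ and the constants of the model. The improvement of the rates as $\alpha\to0$ relies on the common support and the density lower bound, which confine the median to a window of width $O(\alpha)$. It should not be extrapolated to unbounded tails. Without Assumption 3.4, Theorem 3.2 controls only the amount by which the interval is too long.

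**Scope of the hardness result.** Theorem 4.1 is conditional and leaves a factor $d^{o(1)}$ open. Its hard densities have the oracle interval as a highest-density set, but they are neither unimodal nor uniformly smooth. We do not know whether the exponent $3/4$ is attainable in polynomial time for unimodal densities.

## 7 Conclusion

In the model of Yao et al. (2026) with an optimal oracle, the dimension-dependent part of the minimax length deviation is $\alpha\rho_N^{3/4}$. One pass of SGD achieves $\alpha\rho_N^{1/2}$. Under sparse LPN, no polynomial-time change of optimizer, loss or nonconformity score improves that exponent.

## References

- Alekhnovich (2003). More on average case vs approximation complexity. *FOCS*.
- Allen, O'Donnell and Witmer (2015). How to refute a random CSP. *FOCS*.
- Applebaum, Barak and Wigderson (2010). Public-key cryptography from different assumptions. *STOC*.
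- Bahadur (1966). A note on quantiles in large samples. *Ann. Math. Statist.*
- Chen, Koehler, Moitra and Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. *NeurIPS*.
- Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- Daniely, Linial and Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.
- Das, Yaghooti, Kuffner and Lahiri (2026). On optimal data splitting for split conformal prediction. arXiv:2606.31600.
- Diakonikolas, Kane, Manurangsi and Ren (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.
- Feldman (2011). Distribution-independent evolvability of linear threshold functions. *COLT*.
- Gao, Shan, Srinivas and Vijayaraghavan (2025). Computing high-dimensional confidence sets for arbitrary distributions. *COLT*.
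- Isaev, Conrad, Belomestny, Moulines and Samsonov (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
- Le Bars and Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.
- Lei, G'Sell, Rinaldo, Tibshirani and Wasserman (2018). Distribution-free predictive inference for regression. *JASA*.
- Luo, Agarwal, Cesa-Bianchi and Langford (2016). Efficient second order online learning by sketching. *NeurIPS*.
- Nedić (2011). Random algorithms for convex minimization problems. *Math. Program.*
- Ohn (2026). Coverage and shape of conformal highest-density sets: a minimax theory. arXiv:2611.11909.
- Scott and Nowak (2006). Learning minimum volume sets. *JMLR*.
- Steinwart, Hush and Scovel (2005). A classification framework for anomaly detection. *JMLR*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
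- Vovk, Gammerman and Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Yao, He and Gastpar (2026). Non-asymptotic analysis of efficiency in conformalized regression. *ICLR*. arXiv:2510.07093.
- Zhai, Cheng and Wu (2026). Valid and efficient split conformal regression for time series. arXiv:2609.33866.
- Zhang, Zhang and He (2026). Split conformal interval length under Huber contamination. arXiv:2610.15458.

## A Proofs of the Upper Bounds

Let $\phi_w=\mathbf 1\{|Y-\mu_\theta(X)|>s\}$. The density upper bound and the 1-Lipschitz property of clipping give
$$\mathbb E|\phi_w-\phi_{w'}|\le2f_{\max}\big(\mathbb E|\mu_\theta(X)-\mu_{\theta'}(X)|+|s-s'|\big)\le C\|w-w'\|. \tag{3}$$

### A.1 Proof of Theorem 3.1

The first lemma converts errors in coverage into errors in length, uniformly over centers.

**Lemma A.1.** For every $\theta$ there is a unique $q_\theta$ with $G(\theta,q_\theta)=\alpha$, and
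$$|s-q_\theta|\le L\,|G(\theta,s)-\alpha|\qquad\text{for }0\le s\le y_*+\omega. \tag{4}$$
If $m\ge1/\alpha$, calibration with the center $\mu_\theta$ gives $\mathbb E|\hat q-q_\theta|\le2L\sqrt{\alpha/m}$.

*Proof.* Abbreviate $G(s)=G(\theta,s)$. This function is Lipschitz and nonincreasing, with $G(0)=1$ and $G(y_*+\omega)=0$. Let $R(x)\in[y_*,y_*+\omega]$ be the distance from $\mu_\theta(x)$ to the farther endpoint of $\mathcal Y$. Since $\mu_\theta(x)\in\mathcal Y$, for almost every $s>0$,
$$-G'(s)\ge f_{\min}\,\mathbb P[R(X)>s].$$
For $s<y_*$, the probability equals one. For $s\ge y_*$, only the farther side of $\mathcal Y$ can be missed, so
$$G(s)\le f_{\max}\omega\,\mathbb P[R(X)>s]=\tfrac12H\alpha\,\mathbb P[R(X)>s].$$
Consequently $-G'\ge f_{\min}/H$ almost everywhere on the interval $\{s\ge0:G(s)\ge\alpha/2\}$. This proves existence and uniqueness of $q_\theta$, and (4) on that interval.

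Now suppose $G(s)<\alpha/2$. We have $\alpha=G(q_\theta)\ge f_{\min}(y_*-q_\theta)$. Therefore
$$0\le s-q_\theta\le\omega+\frac{\alpha}{f_{\min}}=\frac{3\alpha}{2f_{\min}}\le L|G(s)-\alpha|.$$

Finally, $G(\hat q)$ has the $\mathrm{Beta}(j,m+1-j)$ distribution with $j=\lfloor\alpha(m+1)\rfloor\ge1$. Its mean is within $1/m$ of $\alpha$, and its variance is at most $\alpha/m$. Since $1/m\le\sqrt{\alpha/m}$, applying (4) at $s=\hat q$ finishes the proof. ∎

**Lemma A.2.** If $d\le\alpha n$, then $\mathbb E\|\tilde w-w^*\|^2\le C\alpha d/n$.

*Proof.* Put $\bar B^2=B_0d+1\ge\|V_i\|^2$ and $\nu=f_{\min}\lambda_{\min}$. Condition on $(w_i,X_i,\xi_i)$, and write
$$u=V_i^\top(w_i'-w^*),\qquad g=\alpha/2-\mathbf 1\{U_i>V_i^\top w_i'\}.$$
Both $V_i^\top w_i'$ and $V_i^\top w^*$ lie in $\mathcal J_i$. Hence
$$u\,\mathbb Eg\ge f_{\min}u^2,\qquad \mathbb Eg^2\le\alpha^2/4+f_{\max}\omega\le H\alpha.$$
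The slab contains $w^*$, so the projection inequality yields
$$\mathbb E\|w_{i+1}-w^*\|^2\le\|w_i-w^*\|^2-\|w_i-w_i'\|^2-2\eta_if_{\min}u^2+\eta_i^2H\alpha\bar B^2.$$
The choice of $i_0$ ensures $2\eta_if_{\min}\bar B^2\le1$. Thus
$$\eta_if_{\min}\big(V_i^\top(w_i-w^*)\big)^2\le\eta_if_{\min}\big(2u^2+2\bar B^2\|w_i-w_i'\|^2\big)\le2\eta_if_{\min}u^2+\|w_i-w_i'\|^2.$$

Now remove the conditioning and use $\mathbb E[V_iV_i^\top]=\mathrm{diag}(\mathbb E[XX^\top],1)\succeq\lambda_{\min}I$. The errors $\mathcal E_i=\mathbb E\|w_i-w^*\|^2$ satisfy
$$\mathcal E_{i+1}\le\Big(1-\frac2{i+i_0}\Big)\mathcal E_i+\frac{4H\alpha\bar B^2}{\nu^2(i+i_0)^2}.$$
Multiply by $(i+i_0)(i+i_0-1)$ and telescope to obtain
$$n_1^2\,\mathcal E_{n_1+1}\le i_0^2\|w^*\|^2+4n_1H\alpha\bar B^2/\nu^2.$$
Since $w^*\in\mathcal W$, this gives $\mathcal E_{n_1+1}\le C(d^2/n^2+\alpha d/n)\le C\alpha d/n$. ∎

*Proof of Theorem 3.1.* Apply (4) at $s=\zeta$, and then (3). All centers take values in $\mathcal I$, whose length is at most $2\omega$. Hence, for every $\theta$,
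$$|q_\theta-\zeta|\le2Lf_{\max}\mathbb E|\mu_\theta(X)-\mu_{\theta^*}(X)|\le C\min\{\alpha,\|\theta-\theta^*\|\}. \tag{5}$$
By Lemma A.2 when $d\le\alpha n$, and directly otherwise, $\mathbb E|q_{\tilde\theta}-\zeta|\le C\alpha\rho_n^{1/2}$. Since $\Delta=2\mathbb E|\hat q-\zeta|$, Lemma A.1 completes the proof. ∎

### A.2 Proof of Theorem 3.2

If $d>\alpha n$, the theorem follows from (5) and Lemma A.1. Assume $d\le\alpha n$, and set
$$\epsilon=d/n=\alpha\rho_n,\qquad R_0=\alpha\rho_n^{1/2},\qquad \kappa=\rho_n^{1/4}.$$
Then $\epsilon=\kappa^2R_0\le\kappa R_0=\alpha\rho_n^{3/4}$. Define
$$Z(w)=\hat G(w)-G(w),\qquad D=\max_{w\in\Lambda}\big(|Z(w)|-\kappa\|w-\tilde w\|\big)_+.$$

**Lemma A.3.** $\mathbb ED\le C(\kappa R_0+\sqrt{\alpha/n})$.

*Proof.* Condition on $\tilde w$, which is independent of $\hat G$. For $R\ge\epsilon$, let
$$\Lambda(R)=\{w\in\Lambda:\|w-\tilde w\|\le R\},\qquad M_R=\max_{w\in\Lambda(R)}|Z(w)-Z(\tilde w)|,$$
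with $M_R=0$ if the set is empty. We first show that
$$\|M_R\|_{L^4}\le C\sqrt{R\epsilon}. \tag{6}$$

We use a standard consequence of Bernstein's inequality and a union bound. Take $Q$ averages, each of $n_2$ i.i.d. centered variables bounded by 2 and with variance at most $v$. Their largest absolute value has $L^4$ norm at most
$$C\Big(\sqrt{v\log(2Q)/n_2}+\log(2Q)/n_2\Big).$$

Let $\Lambda_0=\{\tilde w\}$ and $j_*=1+\lceil\log_2(R/\epsilon)\rceil$. For $1\le j\le j_*$, let $\Lambda_j$ be a maximal $2^{-j}R$-separated subset of $\Lambda(R)$. Then $\Lambda_{j_*}=\Lambda(R)$, and comparing volumes gives $\#\Lambda_j\le(1+2^{j+1})^{d+1}$.

Link each point of $\Lambda_j$ to a point of $\Lambda_{j-1}$ within distance $2^{1-j}R$. By (3), the summands in the increment of $Z$ along such a link have variance at most $C2^{-j}R$. Summing over levels,
$$\|M_R\|_{L^4}\le C\sum_{j=1}^{j_*}\big(\sqrt{2^{-j}Rj\epsilon}+j\epsilon\big)\le C\big(\sqrt{R\epsilon}+j_*^2\epsilon\big).$$
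Since $j_*^2\le C\sqrt{R/\epsilon}$, this proves (6).

Put $R_l=2^lR_0$. Splitting $\Lambda$ into shells around $\tilde w$ gives
$$D\le|Z(\tilde w)|+M_{R_0}+\sum_{l\ge1}(M_{R_l}-\kappa R_{l-1})_+.$$
By (6) and the inequality $(M-a)_+\le M^4/a^3$, the last two terms have total expectation at most
$$C\sqrt{R_0\epsilon}+C\sum_{l\ge1}\frac{\epsilon^2}{\kappa^3R_l}\le C\kappa R_0.$$
Finally, remove the conditioning. By (3) and Lemma A.2, $\mathbb EG(\tilde w)\le\alpha+CR_0\le C\alpha$. Therefore $\mathbb E|Z(\tilde w)|\le\sqrt{\mathbb EG(\tilde w)/n_2}\le C\sqrt{\alpha/n}$. ∎

*Proof of Theorem 3.2.* Choose $w^\circ=(\theta^\circ,s^\circ)\in\Lambda$ with $\|w^\circ-w^*\|\le\epsilon$. Lemma A.1 and monotonicity of $G$ in $s$ give the first inequality below. The others use the definition of $D$, minimality of $\hat w$, and (3):
$$\begin{aligned}
q_{\hat\theta}&\le\hat s+L(G(\hat w)-\alpha)_+\\
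&\le\Phi(\hat w)+LD\ \le\ \Phi(w^\circ)+LD\\
&\le s^\circ+L(G(w^\circ)-\alpha)_++2L\kappa\|w^\circ-\tilde w\|+2LD\\
&\le\zeta+C\epsilon+2L\kappa\|\tilde w-w^*\|+2LD.
\end{aligned}$$
Lemmas A.2 and A.3 imply
$$\mathbb E(q_{\hat\theta}-\zeta)_+\le C\big(\alpha\rho_n^{3/4}+\sqrt{\alpha/n}\big).$$
Adding the calibration error from Lemma A.1 bounds $\Delta^+$.

Under Assumption 3.4, no set of measure $2\zeta$ has conditional probability above $1-\alpha$. Thus $G(\theta,\zeta)\ge\alpha$, and so $q_\theta\ge\zeta$, for every $\theta$. The positive part above is then an absolute value, which gives the bound on $\Delta$. ∎

## B Proofs of the Lower Bounds

### B.1 A Family of Conditional Densities

Let $\zeta_0=(1-\alpha)/2$. On $\mathcal Y=[-\frac12-\frac\alpha{12},\frac12+\frac\alpha{12}]$, define
$$v(y)=\frac3\alpha\Big(|y|-\zeta_0-\frac\alpha4\Big)_+,\qquad f_0=1-\frac v2,\qquad \varphi(y)=\frac6\alpha\,\mathrm{sgn}(y)\,v(y).$$
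Then $0\le v\le1$, and $f_0$ is a probability density equal to one on the *plateau* $|y|\le\zeta_0+\alpha/4$. The function $\varphi$ vanishes on the plateau. It integrates to $-1$ on the left tail and to $1$ on the right tail. All densities are extended by zero outside $\mathcal Y$.

Fix $0<h\le\alpha/24$. Let $\tau_-,\tau_0,\tau_+$ be the symmetric triangular probability densities on
$$[-\alpha/4,-\alpha/8],\qquad[-h/2,h/2],\qquad[\alpha/8,\alpha/4],$$
respectively. For $\bullet\in\{-,0,+\}$, put $\psi_\bullet(y)=\tau_\bullet(y-\zeta_0)-\tau_\bullet(y+\zeta_0)$. These three functions have disjoint supports within the plateau. Direct integration gives
$$\int\varphi^2=\frac8\alpha,\qquad\int\psi_\pm^2=\frac{64}{3\alpha},\qquad\int\psi_0^2=\frac8{3h}. \tag{7}$$

Call $(t,\beta)$ *admissible* if
$$h\le|t|\le\alpha/24,\qquad|\beta|\le1/4,\qquad t\beta\ge0.$$
For such a pair, set $b_-=\frac14-(\beta)_+$ and $b_+=\frac14-(-\beta)_+$, and define
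$$f_{t,\beta}=f_0+t\varphi+h(b_-\psi_-+\beta\psi_0-b_+\psi_+).$$
We also use $g_\beta=f_0+h\beta\psi_0$, which is a probability density whenever $|\beta|\le1/2$. For a Borel set $\mathcal A$, write $T(\mathcal A)=\int_{\mathcal A}\psi_0\in[-1,1]$.

**Lemma B.1.** Let $(t,\beta)$ be admissible, and let $\zeta=\zeta_0-h/4$.

1. The function $f_{t,\beta}$ is a continuous probability density on $\mathcal Y$ with values in $[1/4,3/2]$. Its median is $t$ and its oracle interval is $[t-\zeta,t+\zeta]$. It is at least one on this interval and at most one outside it.
2. Every Borel set $\mathcal A$ satisfies
$$|\mathcal A|-2\zeta\ge\int_{\mathcal A}f_{t,\beta}-(1-\alpha)+h\big(|\beta|-\beta T(\mathcal A)\big).$$
3. $\mathrm{KL}(f_{t,\beta}\|g_\beta)\le22t^2/\alpha$ and $\mathrm{KL}(f_{t,\beta}\|f_0)\le22t^2/\alpha+3h\beta^2$.

*Proof.* (1) Each perturbation is continuous and integrates to zero. In the tails, $|t\varphi|\le v/4$, so the density lies in $[1/4,1]$. On the plateau, $h|\beta\psi_0|\le1/2$ and $h|b_\pm\psi_\pm|\le1/6$.

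Let $W(u)=\int_{-\infty}^u(b_-\tau_-+\beta\tau_0-b_+\tau_+)$. Since $b_+-b_-=\beta$,
$$W=0\ \text{ for }|u|\ge\alpha/4,\qquad W=b_-\ \text{ on }[-\alpha/8,-h/2],\qquad W=b_+\ \text{ on }[h/2,\alpha/8].$$
Admissibility implies that $W=1/4$ on $[t-h/4,t+h/4]$. It also implies that $W$ is nondecreasing to the left of this interval and nonincreasing to its right.

On the plateau, the distribution function is
$$F(y)=\tfrac12+y-t+h\big[W(y-\zeta_0)-W(y+\zeta_0)\big].$$
Substitution gives $F(t)=1/2$ and $F(t\pm\zeta)=1/2\pm\zeta_0$, which identifies the three quantiles. The density equals $1+hW'(y-\zeta_0)$ near $\zeta_0$ and $1-hW'(y+\zeta_0)$ near $-\zeta_0$. The comparison with one follows from the monotonicity of $W$.

(2) We have $f_0+t\varphi\le1$ and $|\int_{\mathcal A}\psi_\pm|\le1$. Hence
$$\int_{\mathcal A}f_{t,\beta}\le|\mathcal A|+h\big(b_-+b_++\beta T(\mathcal A)\big).$$
Now substitute $b_-+b_+=1/2-|\beta|$ and $2\zeta=1-\alpha-h/2$.

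(3) By (7) and $h\le|t|$,
$$\int(f_{t,\beta}-g_\beta)^2\le\frac{8t^2}\alpha+\frac{8h^2}{3\alpha}\le\frac{11t^2}\alpha.$$
Both $g_\beta$ and $f_0$ are at least $1/2$ on $\mathcal Y$. On the support of $\psi_0$, we have $f_0=1$ and the other perturbations vanish. Both claims follow from $\mathrm{KL}\le\chi^2$ and (7). ∎

We apply the lemma as follows. Suppose $\mathbb E[XX^\top]=I$ and $\|X\|^2=d$. Let $t(x)$ be linear, let $(t(x),\beta(x))$ be admissible for every $x\in\mathcal X$, and draw $Y\mid X=x$ from $f_{t(x),\beta(x)}$. By part 1, the resulting distribution belongs to $\mathcal P^\circ$. By part 2, every valid procedure satisfies
$$\mathrm{Exc}\ge h\,\mathbb E\big[|\beta(X)|-\beta(X)\,T(\mathcal C(X))\big]. \tag{8}$$

### B.2 Proof of Theorem 3.3

**The term $\alpha\rho_N^{3/4}$.** Let $X$ be uniform on the points $x_i=\sqrt d\,e_i$, $i\in[d]$. Set
$$h=\alpha\rho_N^{1/2}/40,\qquad a=\rho_N^{1/4}/4.$$
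For $z\in\{\pm1\}^d$, define $P_z$ by $t(x_i)=hz_i$ and $\beta(x_i)=az_i$. These pairs are admissible, and $t$ is linear.

Let $Q_{z,i}$ be $P_z$ with the conditional density at $x_i$ replaced by $f_0$. By Lemma B.1(3) and $N\alpha\rho_N\le d$,
$$\mathrm{KL}(P_z^N\|Q_{z,i}^N)\le\frac Nd\Big(\frac{22h^2}\alpha+3ha^2\Big)\le\frac{22}{1600}+\frac3{640}<\frac1{32}.$$
The total variation distance is therefore at most $1/8$. So the expectations of $T(\mathcal C(x_i))$ under the two laws differ by at most $1/4$.

The law $Q_{z,i}$ does not depend on $z_i$. Averaging over uniform $z$ thus gives $\mathbb E[z_iT(\mathcal C(x_i))]\le1/4$ when the data come from $P_z$. By (8), the average of $\mathrm{Exc}$ over $z$ is at least
$$\tfrac34ha=\tfrac3{640}\,\alpha\rho_N^{3/4}\ge\alpha\rho_N^{3/4}/250.$$

**The term $\sqrt{\alpha/N}$.** Keep the same design and let $Y$ be independent of $X$. Put $u=\sqrt{\alpha/N}/24\le\alpha/24$, and compare the densities
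$$f_0\qquad\text{and}\qquad f_1=\frac{f_0+u|\varphi|}{1+2u}.$$
Both are symmetric and unimodal, and both define members of $\mathcal P^\circ$ with $\theta^*=0$. Their oracle lengths are $1-\alpha$ and $(1-\alpha)(1+2u)$, which differ by at least $u$.

By (7), $\chi^2(f_1\|f_0)\le u^2\int\varphi^2/f_0\le16u^2/\alpha$. The two laws of the sample are thus within total variation distance $1/8$. By the triangle inequality, the two values of $\Delta$ sum to at least $7u/8$. One of them is at least $7u/16\ge\sqrt{\alpha/N}/55$. ∎

### B.3 Proof of Theorem 4.1

**Parameters.** Let $k=\lfloor d^\delta\rfloor$ and $J=\lfloor d/k\rfloor\ge d/(2k)$. For large $N$ we have $N\le k^c$ with $c=2/(\gamma\delta)$. Take the odd integer $r$ that Assumption 4.1 supplies for this $c$, and put
$$\ell=r+1,\qquad p=\frac{2^{-\ell}}\ell,\qquad h=\frac p{48\ell}\sqrt{\frac{\alpha J}N}.$$
The numbers $\ell$ and $p$ do not depend on $N$. Since $J\le\alpha N$, we have $2\ell h\le\alpha/24$.

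**The design.** Draw a uniform block $b\in[J]$ and a uniform $\ell$-subset $S\subset[k]$. Set $X_0=e_b\otimes\mathbf 1_S\in\mathbb R^{Jk}$. For $k>\ell$, the matrix $\Sigma_0=\mathbb E[X_0X_0^\top]$ is invertible. Let $X$ consist of $\Sigma_0^{-1/2}X_0$ followed by $d-Jk$ independent uniform signs. Then $\mathbb E[XX^\top]=I$.

Permutations of blocks and permutations within blocks preserve $\Sigma_0$ and act transitively on the values of $X_0$. Hence $\|X\|^2$ is constant, and so it equals $d$.

**The responses.** Choose secrets $\mathbf z=(z^1,\dots,z^J)$, each in $\{\pm1\}^k$. At a covariate with block $b$ and subset $S$, let $j$ be the number of $i\in S$ with $z_i^b=-1$. Define
$$K=\frac1\ell\sum_{i\in S}z^b_{S\setminus\{i\}}=(-1)^j\Big(1-\frac{2j}\ell\Big),\qquad t=h(1-2j),\qquad\beta=\frac{K-1+1/\ell}8.$$
The function $t=h\sum_{i\in S}(z_i^b-1+1/\ell)$ is linear in $X_0$, hence in $X$. Also $h\le|t|\le2\ell h$ and $|\beta|\le1/4$. The signs of $t$ and $\beta$ agree:

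- If $j=0$, then $K=1$, so $t>0$ and $\beta=1/(8\ell)>0$.
- If $1\le j<\ell$, then $|K|\le1-2/\ell$, so $t<0$ and $\beta<0$.
- If $j=\ell$, then $K=-1$ because $\ell$ is even, so $t<0$ and $\beta<0$.

Thus $(t,\beta)$ is always admissible, and it defines a distribution $P_{\mathbf z}\in\mathcal P^\circ$.

**Short sets must correlate with parities.** From now on, expectations include independent uniform secrets. Write $T=T(\mathcal C(X))$, and evaluate $K$ and $\beta$ at the test covariate. Since $\mathbb EK=0$ and $\mathbb P[j=0]=2^{-\ell}$,
$$\mathbb E|\beta|=2\mathbb E(\beta)_+-\mathbb E\beta=\frac{2p+1-1/\ell}8.$$
Since $|T|\le1$,
$$\mathbb E[\beta T]\le\frac{\mathbb E[KT]+1-1/\ell}8.$$
Averaging (8) over the secrets gives
$$\sup_{P\in\mathcal P^\circ}\mathrm{Exc}\ge\frac h8\big(2p-\mathbb E[KT]\big). \tag{9}$$
It remains to show that $\mathbb E[KT]\le p$ for large $N$.

**Simulating the data.** We are given $N$ noisy $r$-parities of an unknown uniform $z$, and a fresh $r$-subset $A$. Choose a uniform block $b_0$, regard $z$ as $z^{b_0}$, and draw the other secrets uniformly. For each of the $N$ observations, draw the block $b$ and the padding signs, and proceed as follows.

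- If $b\ne b_0$, the secret is known. Draw $S$ and $Y$ from their laws under $P_{\mathbf z}$.
- If $b=b_0$, take an unused noisy parity $(A',\sigma)$. Form $S$ by adding a uniform element of $[k]\setminus A'$ to $A'$. Draw $Y$ from $g_{\beta'}$, where $\beta'=(2\sigma-1+1/\ell)/8$. This is a density because $|\beta'|\le3/8$.

In the second case $S$ is uniform, and given $S$, the set $A'$ is uniform among its $r$-subsets. Hence $\mathbb E[2\sigma\mid S,z]=K$ and $\mathbb E[\beta'\mid S,z]=\beta$. Since $g_\beta$ is affine in $\beta$, the simulated response has conditional density exactly $g_\beta$.

Given $(\mathbf z,b_0)$, the simulated observations are i.i.d., and their law differs from $P_{\mathbf z}$ only in block $b_0$. By Lemma B.1(3), the divergence from $P_{\mathbf z}^N$ to the law of the simulated sample is at most
$$\frac NJ\cdot\frac{22(2\ell h)^2}\alpha=\frac{88p^2}{48^2}\le\frac{p^2}8.$$
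The total variation distance is therefore at most $p/4$. Since $|KT|\le1$,
$$\mathbb E_{\mathrm{sim}}[KT]\ge\mathbb E[KT]-p/2, \tag{10}$$
where on the left the test covariate is drawn from block $b_0$. This matches the true test distribution because $b_0$ is uniform.

**Predicting the fresh parity.** Extend $A$ by a uniform new element to a set $S$, and form a test covariate $X$ from $(b_0,S)$ and fresh padding signs. Draw a uniform sign $\xi$ and a point $u\sim\tau_0$. Run the procedure on the simulated data, and output
$$\hat\sigma=\xi\big(2\cdot\mathbf 1\{\xi\zeta_0+u\in\mathcal C(X)\}-1\big).$$
The average of $\hat\sigma$ over $(\xi,u)$ is $T$. Given $X$, the secrets, the data and the procedure's random bits, $A$ is uniform among the $r$-subsets of $S$. So the conditional mean of $z_A$ is $K$, and
$$\mathbb E[\hat\sigma z_A]=\mathbb E_{\mathrm{sim}}[KT]. \tag{11}$$

This predictor makes one membership query. It also samples $O(N)$ subsets and $O(N)$ values from explicit piecewise linear densities. Hard-wire sufficiently precise values of $\alpha$, $h$ and the finitely many coordinate values of $X$. The digits read by the procedure can then be sampled by a circuit of size $N^{O(1)}=k^{O(1)}$, with total variation error $o(1)$.

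If $\mathbb E[KT]>p$ for infinitely many $N$, then (10) and (11) give $\mathbb E[\hat\sigma z_A]\ge p/2-o(1)$ for infinitely many $k$. This contradicts Assumption 4.1. Hence, for all large $N$, (9) yields
$$\sup_{P\in\mathcal P^\circ}\mathrm{Exc}\ \ge\ \frac{hp}8\ \ge\ \frac{p^2}{384\sqrt2\,\ell}\,d^{-\delta/2}\sqrt{\frac{\alpha d}N}\ \ge\ d^{-\delta}\sqrt{\frac{\alpha d}N}.\qquad∎$$
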